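\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cov}{\operatorname{cov}}

\begin{document}

\title{Acknowledgement-Based Backoff under Arbitrary Arrivals\\[4pt]
\large Superlinear Latency, and the Collision Tradeoff for Windowed Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A backoff algorithm is \emph{acknowledgement-based} if a packet learns only whether its own transmissions succeed. Such algorithms can clear a single batch of $n$ packets in $O(n)$ slots. Anderton, Chakraborty, and Young found that collisions cost more time than backoff slots in WiFi. They asked how the two can best be traded off, and what happens when packets arrive at arbitrary times.

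We study these questions together, allowing packets to share a global clock and an upper bound $N\ge n$. First, we prove that \emph{every} acknowledgement-based algorithm has an instance with $n\le N$ packets on which, in expectation, a constant fraction of them wait $\Omega(n\log\log\log N)$ slots. This disproves a conjecture of Cai et al.\ (2026) that a global clock permits linear latency.

Second, we determine the tradeoff for windowed algorithms, where we allow a packet to skip windows. Subject to $\gamma\ge(\lg N)^{-1/3}$ expected collisions per packet, the optimal worst-case expected number of slots per packet is $\Theta(\log\log N)\cdot(\log N)^{\Theta(1/\gamma)}$. Consequently, if a collision costs $D$ slots, where $1\le D\le 2^{(\lg N)^{1/3}}$, the optimal execution time per packet for this class is $\Theta(D\log\log N/\log(2D))$.
\end{abstract}

\section{Introduction}\label{sec:intro}

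\defn{Binary exponential backoff} (BEB)~\cite{MB} asks very little of a station. The station transmits at random times and stops when it receives an acknowledgement. For a \defn{batch} of $n$ packets that arrive together, algorithms of this kind are well understood. BEB uses $\Theta(n\log n)$ slots~\cite{BFHKL}, and sawtooth backoff uses an optimal $\Theta(n)$~\cite{GT,GL}.

Slots are only part of the cost. Anderton, Chakraborty, and Young~\cite{ACY} simulated several algorithms inside IEEE 802.11g, and found that those with fewer slots than BEB were slower because they collided more often. They proposed charging $D$ slots for each collision, and they left three questions open. How do collisions and slots trade off at best? Can an algorithm exploit this tradeoff? Can the analysis be carried beyond batches, to arbitrary arrival times?

Under arbitrary arrivals, even the case $D=1$ has been unsettled. If packets have only local clocks, superlinear lower bounds on latency are known~\cite{DS,Cai}. However, stations attached to one access point can reasonably be assumed to share a clock, and this helps a great deal. Cai et al.~\cite{Cai} use a global clock to achieve latency $n(\log\log n)^{1+o(1)}$, and they conjecture that $O(n)$ is possible.

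Here, we show that it is not possible, and we answer the three questions of~\cite{ACY} for windowed algorithms with a global clock.

\subsection{The Theoretical Model}\label{sec:model}

Time consists of slots $1,2,\dots$, and an \defn{instance} specifies the arrival slots of $n$ packets. A packet that transmits alone in a slot \defn{succeeds} and leaves. A slot with two or more transmitters is a \defn{collision}. Packets have private random bits and no identifiers. They know the current slot number and a bound $N\ge n$, but they do not know $n$.

Until it succeeds, a packet observes nothing except its own failures. We may therefore assume that it makes all of its decisions on arrival, which leads to the following definitions.

\begin{itemize}
\item An \defn{acknowledgement-based algorithm} gives, for each slot $\tau$, an arbitrary distribution over subsets of $\{\tau,\tau+1,\dots\}$. A packet arriving in slot $\tau$ independently draws its \defn{schedule} $X$ from this distribution, and transmits in the slots of $X$ until it succeeds. We write $\Pr_\tau$ for probabilities over $X$. This is the GlobalClock model of~\cite{Cai}, except that the algorithm may also depend on $N$.

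\item The algorithm is \defn{windowed} if, for each $\tau$, the slots from $\tau$ onward are partitioned into fixed intervals, called \defn{windows}, and the packet picks at most one slot from each window, independently across windows. The pick may follow any distribution, and the packet may skip the window.
\end{itemize}

The windowed class contains all five algorithms studied in~\cite{ACY}, as defined in their theoretical model. Using windows of size one, it also contains every \defn{memoryless} algorithm, such as that of~\cite{Cai}.

The \defn{latency} of a packet is the number of slots in which it is present. We write $\W$ for the number of slots in which at least one packet is present; on a batch, these are the \defn{contention-window (CW) slots} of~\cite{ACY}, and we keep that name. We write $\C$ for the number of collisions. As in~\cite{ACY}, the \defn{execution time} is
$$\T=\W+D\cdot\C .$$
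The charge of $D$ neither advances the clock nor gives feedback. An algorithm has \defn{collision rate} at most $\gamma$ if $E[\C]\le\gamma n$ on every instance with $n\le N$ packets. The value $\gamma=\infty$ imposes no restriction.

Throughout, $\lg$ is the base-2 logarithm, and $N$ exceeds a sufficiently large absolute constant.

\subsection{Our Main Results}\label{sec:results}

Our first theorem makes no assumption about the structure of the algorithm.

\begin{theorem}\label{thm:general}
There is a constant $c>0$ such that the following holds. Let $\lambda=\lg\lg\lg N$ and $1\le\gamma\le\infty$. For every acknowledgement-based algorithm with collision rate at most $\gamma$, there is an instance with $n$ packets, $\lambda\le n\le N$, on which the expected number of packets with latency at least
$$c\,n\,\lambda\,2^{c\lambda/\gamma}$$
is at least $n/8$.
\end{theorem}

Take $\gamma=\infty$ and let $N$ grow. For any fixed algorithm and infinitely many $n$, some packet has latency $\Omega(n\log\log\log n)$ with probability at least $1/8$. This disproves Conjecture~1.3(1) of~\cite{Cai}. Since $\W$ is at least the latency of any packet, the throughput $n/E[\W]$ cannot be bounded away from zero either.

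For windowed algorithms, the same expression with one fewer logarithm bounds the number of CW slots, and this bound is tight.

\begin{theorem}\label{thm:windowed}
There is a constant $c>0$ such that the following holds. Let $\lambda=\lg\lg N$ and $(\lg N)^{-1/3}\le\gamma\le\infty$. For every windowed algorithm with collision rate at most $\gamma$, there is an instance with $1\le n\le N$ packets on which $E[\W]\ge c\,n\,\lambda\,2^{c\lambda/\gamma}$.
\end{theorem}

\begin{theorem}\label{thm:upper}
There is a constant $c'$ such that the following holds. Let $\lambda=\lg\lg N$ and $(\lg N)^{-1/3}\le\gamma\le\infty$. There is a memoryless algorithm, depending on $N$ and $\gamma$, with $E[\C]\le\gamma n$ and $E[\W]\le c'\,n\,\lambda\,2^{c'\lambda/\gamma}$ whenever at most $n\le N$ packets arrive. The arrival times may be chosen adaptively.
\end{theorem}

Thus, a windowed algorithm can keep the $O(n)$ collisions that BEB has on a batch. The price, which is both necessary and sufficient, is $(\log N)^{\Theta(1)}$ CW slots per packet. Optimizing over $\gamma$ settles the execution time.

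\begin{corollary}\label{cor:time}
Let $1\le D\le 2^{(\lg N)^{1/3}}$. Over windowed algorithms, the best possible worst-case value of $E[\T]/n$ on instances with $n\le N$ packets is
$$\Theta\left(\frac{D\,\lg\lg N}{\lg(2D)}\right).$$
\end{corollary}

The three theorems are proved in Sections~\ref{sec:general}, \ref{sec:windowed}, and~\ref{sec:upper}, which can be read independently. The corollary is derived in Section~\ref{sec:discussion}.

\section{Tools for the Analysis}\label{sec:tools}

We use two standard facts.

\begin{fact}\label{fact:contention}
Suppose packets transmit independently in a slot, with probabilities that are at most $1/2$ and sum to $x$. Then a success has probability at least $x4^{-x}$, and a collision has probability at most $\min\{1,x\}^2$.
\end{fact}

The first bound follows from $1-p\ge4^{-p}$ for $0\le p\le1/2$, and the second from a union bound over pairs. We call $x$ the \defn{contention} of the slot.

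\begin{fact}[Chernoff bounds; see~\cite{DP}]\label{fact:chernoff}
Let $Z$ be a Poisson variable or a sum of independent indicators. If $E[Z]\le\mu$, then $\Pr(Z\ge2\mu)\le e^{-\mu/3}$. If $E[Z]=\mu$, then $\Pr(Z\le\mu/2)\le e^{-\mu/8}$.
\end{fact}

We also need the folklore observation that extra traffic never helps a packet. Fix all schedules. A \defn{reduction} of an execution deletes some packets and replaces the schedules of the others by prefixes of those schedules.

\begin{lemma}\label{lem:monotone}
Every transmission made in a reduction is also made in the original execution. In particular, every collision of the reduction is a collision of the original.
\end{lemma}
\begin{proof}
We use induction on the slot $t$. Suppose a packet transmits in slot $t$ in the reduction. Then every earlier slot of its schedule was a collision in the reduction. By induction, each was also a collision in the original, so the packet is still present there and transmits in slot $t$.
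\end{proof}

\section{Lower Bounding Latency for All Algorithms}\label{sec:general}

A dense stream of arrivals jams the channel, because at most one packet can leave per slot. We want a sparse stream that does the same. Starting from a dense stream, we repeatedly delete all arrivals in some randomly chosen time intervals. The packets that remain stay in the system, and we show that their later transmissions jam these holes.

There are two obstacles. First, older packets may use different slots from younger ones. We handle this by finding a range of time scales in which every subrange needs essentially the same slots (Lemmas~\ref{lem:range} and~\ref{lem:claim}). Second, a schedule may be arbitrarily correlated over time, so the few packets that succeed may be exactly those that would have jammed the holes. We handle this by assigning each packet only a small share of the holes (Lemma~\ref{lem:thin}).

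Fix an algorithm with collision rate at most $\gamma$, and set
$$M=\lfloor\tfrac16\lg\lg\lg N\rfloor,\quad \epsilon=16^{-M},\quad b=32^M,\quad Q=(M+1)b,\quad S=Q^{\,b},\quad H=b^S.$$
Since $M$ is large, we have
\begin{equation}\label{eq:b}
b\ge 17(M+1)^2/\epsilon ,
\end{equation}
and $\lg\lg(64H)\le64^M$, which gives $64H\le N$.

\subsection{Choosing a Range of Scales}

For an integer $0\le v\le S$, partition $[1,H]$ into intervals of length $b^v$, called \defn{$v$-blocks}. For a packet with arrival slot $\tau$ and schedule $X$, let $X[v]$ be the part of $X$ in the $v$-block containing $\tau$. For $u<v$, let $X[u,v]=X[v]\setminus X[u]$.

Given nonnegative weights $w(\tau)$ on arrival slots, define the \defn{cover cost}
$$\cov(w;v)=\min_{B\subseteq[1,H]}\Big\{|B|+\sum_\tau w(\tau)\Pr\nolimits_\tau\big(X[v]\not\subseteq B\big)\Big\}.$$
Define $\cov(w;u,v)$ in the same way, with $X[u,v]$ in place of $X[v]$. Both lie in $[0,H]$. Both are concave in $w$, being minima of affine functions.

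Choose an offset $\omega$ uniformly from $[1,H]$. For $u<S$, let $w_u(\tau)=b^{u+1}$ if $\tau\in[1,H]$ and $\tau\equiv\omega\pmod{b^{u+1}}$, and let $w_u(\tau)=0$ otherwise. The total weight is $H$. We multiply these weights by a \defn{rate} $y$, taken from $\{4\cdot2^{-i}:0\le i\le M\}$.

\begin{lemma}\label{lem:range}
There are integers $0\le u=u_0<u_1<\dots<u_Q=v\le S$ such that, for every rate $y$ and every $0\le j<Q$, the quantity
$$\Delta_j=\cov(yw_u;v)-\cov(yw_u;u_j,u_{j+1})$$
satisfies $E_\omega[\Delta_j]\le2\epsilon H$.
\end{lemma}
\begin{proof}
For $u<v$, let $r(u,v)=\sum_yE_\omega[\cov(yw_u;v)]$, which lies in $[0,(M+1)H]$. Start with the range $(0,S)$, divide it into $Q$ equal parts, and move to the part with the smallest value of $r$. Since $S=Q^b$, we can do this $b$ times. In one of these steps, $r$ decreases by at most $(M+1)H/b\le\epsilon H$. Let $(u,v)$ be the range divided in that step, and let $u_0,\dots,u_Q$ be its division points. Then
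\begin{equation}\label{eq:stall}
r(u_j,u_{j+1})\ge r(u,v)-\epsilon H\qquad\text{for all }j.
\end{equation}

The conditional expectation of $w_{u_j}$ given $\omega\bmod b^{u+1}$ is $w_u$. Therefore,
\begin{align*}
E_\omega[\cov(yw_u;u_j,u_{j+1})]&\ge E_\omega[\cov(yw_{u_j};u_j,u_{j+1})]\\
&\ge E_\omega[\cov(yw_{u_j};u_{j+1})]-H/b .
\end{align*}
The first line follows from concavity. For the second, add to an optimal set $B$ all $u_j$-blocks that meet the support of $w_{u_j}$; these contain $H/b$ slots in total.

Summing over the rates and applying~\eqref{eq:stall} gives $\sum_yE_\omega[\Delta_j]\le\epsilon H+(M+1)H/b\le2\epsilon H$. Every term is nonnegative, because $X[u_j,u_{j+1}]\subseteq X[v]$. The claim follows.
\end{proof}

Fix these scales from now on, and consider any rate $y$. For each $\omega$, let $B$ be a set attaining $\cov(yw_u;v)$. A packet is \defn{good} if $X[v]\subseteq B$, and \defn{bad} otherwise. The \defn{full instance} has $16y\,w_u(\tau)$ packets arriving in each slot $\tau$, for a total of $16yH\le N$.

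We next show that, in each of the $Q$ subranges, the good packets can be spread evenly over almost all of $B$.

\begin{lemma}\label{lem:claim}
Fix $\omega$ and $j$. There is a randomized rule, applied independently to each good packet, by which the packet \defn{claims} at most one slot of $X[u_j,u_{j+1}]$, and which has the following property. In the full instance, the expected number of packets claiming slot $t\in B$ is $16f_j(t)$, where $0\le f_j(t)\le1$ and
$$\sum_{t\in B}\big(1-f_j(t)\big)\le\Delta_j .$$
\end{lemma}
\begin{proof}
We build a flow network. It has a node for each slot of $B$, and a node for each \emph{type}, meaning an arrival slot $\tau$ together with a good value $\xi$ of $X[v]$. The source is joined to each type with capacity $yw_u(\tau)\Pr_\tau(X[v]=\xi)$. Each type is joined to the slots of its set $X[u_j,u_{j+1}]$ with infinite capacity. Each slot is joined to the sink with capacity $1$.

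Consider a finite cut, and let $B'$ be the set of slots on its source side. Its capacity is at least $|B'|$ plus the capacity of the types with $X[u_j,u_{j+1}]\not\subseteq B'$. Bad schedules have total weight $\cov(yw_u;v)-|B|$. Hence, the capacity of the cut is at least
$$\cov(yw_u;u_j,u_{j+1})-\big(\cov(yw_u;v)-|B|\big)=|B|-\Delta_j .$$
By the max-flow min-cut theorem, there is a flow of at least this value. Let $f_j(t)$ be the flow through $t$. A good packet claims $t$ with probability equal to the flow from its type to $t$, divided by the capacity of its type.
\end{proof}

Claims are used only in the analysis; they do not affect the execution.

\subsection{Thinning the Arrivals}

We proceed in stages $m=0,1,\dots,M$. Let $v_m=u_{(m+1)b}$, so that $v_M=v$, and let $\sigma_m=1/(m+1)$. Stage $m$ uses the claims for the $b$ indices $j$ with $mb\le j<(m+1)b$.

In stage $m\ge1$, each $v_{m-1}$-block independently becomes a \defn{hole} with probability $\sigma_m$, and all packets arriving in holes are deleted. In stage $0$, nothing is deleted, but we regard every slot as lying in a hole. A given packet remains after stage $m$ with probability
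$$\prod_{i=1}^m\Big(1-\frac1{i+1}\Big)=\sigma_m .$$

Let $J_m$ be the execution of the \emph{good} packets that remain after stage $m$, with each schedule cut down to $X[v_m]$. Different $v_m$-blocks do not interact in $J_m$. Let $d_m$ be the expected number of slots of $B$ that are not collisions in $J_m$. This expectation is over $\omega$, the holes, and the schedules. All transmissions in $J_m$ lie in $B$, so
\begin{equation}\label{eq:succ}
E[\text{number of successes in }J_m]\le d_m .
\end{equation}

\begin{lemma}\label{lem:thin}
$d_M\le24\cdot2^M\epsilon H$.
\end{lemma}
\begin{proof}
Set $d_{-1}=0$. It suffices to show that $d_m\le2d_{m-1}+12\epsilon H$ for each $m$. Fix $m$ and write $\sigma=\sigma_m$. Below, holes, claims, and indices $j$ are those of stage $m$. Let $Y(t)$ be the number of packets of $J_m$ that claim slot $t$. We divide the slots of $B$ that are not collisions in $J_m$ into three groups.

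\medskip\noindent\textbf{(1) Slots outside the holes.} There are none if $m=0$. Otherwise, take a $v_{m-1}$-block that is not a hole. The part of $J_{m-1}$ in this block is a reduction of $J_m$. By Lemma~\ref{lem:monotone}, a slot in this group is not a collision in $J_{m-1}$ either. So the expected size of the group is at most $d_{m-1}$.

\medskip\noindent\textbf{(2) Slots with $Y(t)<4\sigma b$.} Call $t\in B$ \emph{weak} if $\sum_jf_j(t)<b/2$. By Lemma~\ref{lem:claim}, there are at most $(2/b)\sum_j\Delta_j$ weak slots. By Lemma~\ref{lem:range}, this is at most $4\epsilon H$ in expectation.

Now fix $\omega$ and a slot $t\in B$ that is not weak. Write $Y(t)=\sum_jY_j$, according to the index of the claim. The packets counted by $Y_j$ arrive in the $u_{j+1}$-block of $t$, but outside its $u_j$-block. These regions are disjoint for different $j$. When $m\ge1$, each is a union of $v_{m-1}$-blocks, so the deletions in different regions are independent. Hence, the variables $Y_j$ are independent.

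We have $E[Y_j]=16\sigma f_j(t)$, so $E[Y(t)]\ge8\sigma b$. Also, $Y_j$ is at most the corresponding count in the full instance, which is a sum of independent indicators with mean at most $16$. Thus, $E[Y_j^2]\le16+16^2=272$. By Chebyshev's inequality and~\eqref{eq:b},
$$\Pr\big(Y(t)<4\sigma b\big)\le\frac{272\,b}{(4\sigma b)^2}=\frac{17}{\sigma^2b}\le\epsilon .$$
So the expected size of this group is at most $5\epsilon H$.

\medskip\noindent\textbf{(3) Slots in holes with $Y(t)\ge4\sigma b$.} Let $t$ be in this group. A packet of $J_m$ that claims $t$ either succeeds before $t$ or transmits in $t$. Since $t$ is not a collision, the packet succeeds in both cases. For a packet $p$, let $Z_p$ be the number of slots in holes that it claims. Counting claims in two ways gives
$$4\sigma b\cdot(\text{size of the group})\le\sum_{p\text{ succeeds in }J_m}Z_p\le2\sigma b\cdot(\text{successes in }J_m)+\sum_p(Z_p-2\sigma b)^+,$$
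where the last sum is over the at most $64H$ packets of the full instance.

If $m=0$, then $Z_p\le b$ and the last sum vanishes. If $m\ge1$, the slots claimed by $p$ lie in distinct $v_{m-1}$-blocks, and they are chosen independently of the holes. So $Z_p$ is stochastically dominated by a binomial variable $Z$ with parameters $b$ and $\sigma$. Using $(x-a)^+\le x^2/(4a)$ for $a>0$, we get
$$E[(Z_p-2\sigma b)^+]\le\frac{E[(Z-\sigma b)^2]}{4\sigma b}\le\frac14 .$$
By~\eqref{eq:succ} and~\eqref{eq:b}, the expected size of this group is at most $d_m/2+4H/(\sigma b)\le d_m/2+\epsilon H$.

\medskip Adding the three bounds gives $d_m\le d_{m-1}+d_m/2+6\epsilon H$, as required.
\end{proof}

The error doubles in each stage, while the density of arrivals falls only as $1/(m+1)$. This is the source of the third logarithm in Theorem~\ref{thm:general}.

\subsection{Completing the Argument}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
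For a rate $y$, the \emph{thinned instance} consists of all packets, good or bad, that remain after stage $M$. It depends only on $\omega$ and the holes, and not on the random choices of the packets. Its expected size is $\bar n=16yH/(M+1)$. Since $y\ge4\cdot2^{-M}$, Lemma~\ref{lem:thin} gives
\begin{equation}\label{eq:dM}
d_M\le6\cdot4^{-M}yH\le\bar n/16 .
\end{equation}

\noindent\textbf{Choosing the rate.} Let $\varphi(y)=E_\omega[\cov(yw_u;v)]/(yH)$, and note that $\varphi(4)\le1/4$. The execution $J_M$ is a reduction of the execution on the thinned instance. If $\gamma$ is finite, then Lemma~\ref{lem:monotone} and the bound on the collision rate give
$$E[|B|]\le\gamma\bar n+d_M\le17\gamma yH/M .$$
Using the set $B$ for rate $y$ as a candidate for rate $y/2$, we obtain
$$\varphi(y/2)\le\varphi(y)+\frac{E[|B|]}{yH}\le\varphi(y)+\frac{17\gamma}{M}.$$
Let $I=\lfloor M/(68\gamma)\rfloor$, which is $0$ when $\gamma=\infty$, and fix the rate $y=4\cdot2^{-I}$. Then $\varphi(y)\le1/2$.

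\medskip\noindent\textbf{Counting delayed packets.} Let $h=b^v$. In expectation, the thinned instance has at most $\varphi(y)\bar n\le\bar n/2$ bad packets, and it has $\bar n/8$ packets that arrive in the last eighth of their $v$-block. By~\eqref{eq:succ} and~\eqref{eq:dM}, at most $\bar n/16$ packets succeed in $J_M$ in expectation. This leaves at least $\bar n/4$ packets in expectation.

Take one of these packets, and run the algorithm on just those packets of the thinned instance that arrive in its $v$-block. The part of $J_M$ in this block is a reduction of that execution. By Lemma~\ref{lem:monotone}, the packet does not succeed within the block, so its latency is at least $h/8$.

\medskip\noindent\textbf{Selecting one block.} Choose a $v$-block uniformly at random. Let $n$ be the number of packets of the thinned instance that arrive in it, and let $\mu=E[n]=16yh/(M+1)$. Given $\omega$, the holes, and the block, let $s\le n$ be the expected number of these packets with latency at least $h/8$ when they are run alone. We have just shown that $E[s]\ge\mu/4$.

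Given $\omega$ and the block, $n$ has mean $\mu$ and is a sum of independent contributions, one from each $v_{M-1}$-block. Each contribution lies between $0$ and $16yh/b\le\mu$. Thus, $E[n^2]\le2\mu^2$, and
$$E\Big[s-\frac n8-\frac{n^2}{32\mu}\Big]\ge\frac\mu4-\frac\mu8-\frac\mu{16}>0 .$$
Fix an outcome for which the bracketed quantity is positive. Then $s>n/8$ and $0<n<32\mu$, and so
$$\frac h8=\frac{(M+1)2^I\mu}{2^9}>\frac{(M+1)\,2^I\,n}{2^{14}} .$$
Packets with the same arrival slot are deleted together, so $\lambda\le16yb\le n\le N$. Since $M=\Theta(\lambda)$ and $I>M/(68\gamma)-1$, this instance proves the theorem.
\end{proof}

\begin{tcolorbox}[colback=white]
\textbf{Result 1.} \emph{When $n$ is unknown and arrivals are arbitrary, no acknowledgement-based algorithm guarantees linear latency or constant throughput, even with a global clock.}
\end{tcolorbox}

\section{Lower Bounding CW Slots for Windowed Backoff}\label{sec:windowed}

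Under a windowed algorithm, the survival of a packet says nothing about its choices in later windows. A jam therefore sustains itself as long as every burst of packets rarely transmits into an otherwise empty slot (Lemma~\ref{lem:stable}). We search for such a jam by repeatedly halving the range of time scales assigned to any burst that violates this condition. A potential function shows that this cannot happen too often (Lemma~\ref{lem:potential}).

Fix a windowed algorithm with collision rate at most $\gamma$, and let $p_\tau(t)=\Pr_\tau(t\in X)$. In this section, we set
$$L=\lfloor\tfrac12\lg\lg N\rfloor-2,\qquad b=2^{\lfloor\sqrt{\lg N}\rfloor},\qquad H=b^{2^L}\le N^{1/4},\qquad I=\Big\lfloor\frac L{640\gamma}\Big\rfloor .$$
Let $\rho_0$ be the power of two in $[256/L,512/L)$. Our \defn{rates} are $\rho_i=2^{-i}\rho_0$ for $0\le i\le I$. Since $\gamma\ge(\lg N)^{-1/3}$, they all lie in $[1/\sqrt b,1]$.

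\subsection{Stable Configurations}

A \defn{burst} is a triple $(\tau,u,k)$, where $\tau\in\{b,2b,\dots,H\}$ is its \defn{position}, and $u,k\ge0$ are integers with $u+2^k\le2^L$. Its \defn{weight} is $m=b^{u+1}\le H$, and its \defn{level} is $k$. It is \defn{live} if $k\ge1$. Its \defn{span} is the set of slots $t$ with
$$b^u<t-\tau+1\le b^{u+2^k}.$$
All spans lie in $[1,2H]$. A \defn{configuration} has at most one burst at each position.

Given a configuration, let $z_t$ be the sum of $m\,p_\tau(t)$ over the live bursts whose span contains $t$. At rate $\rho$, the \defn{exposure} of a live burst is
$$\sum_{t\text{ in its span}}p_\tau(t)\,e^{-\rho z_t}.$$
The configuration is \defn{stable} at rate $\rho$ if every live burst has exposure at most $1/16$. Its \defn{instance} has $4\rho m$ packets arriving in slot $\tau$ for each live burst. This is at most $4H^2\le N$ packets in total.

\begin{lemma}\label{lem:stable}
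Run the algorithm on the instance of a configuration that is stable at rate $\rho$. With probability at least $1-1/N$, every live burst still has a packet present at the end of its span. Moreover,
$$E[\C]\ge\sum_t\big(1-e^{-\rho z_t/2}\big)^2-1 .$$
\end{lemma}
\begin{proof}
For a live burst, write $\nu=\rho m\ge\sqrt b$, so that it starts with $4\nu$ packets. For each of its windows that begins by the end of its span, draw in advance an infinite list of independent picks for that window. When the window begins, the remaining packets of the burst take the first entries of the list, one each. This produces the correct distribution of executions.

For each list, draw independent Poisson variables $P$ and $P'$ with means $\nu$ and $7\nu$. Call the first $P$ entries \emph{core}, and the next $P'$ entries \emph{extra}. The numbers of core and extra entries of a burst that equal $t$ are Poisson, with means $\nu p_\tau(t)$ and $7\nu p_\tau(t)$. All of these counts, over all bursts and slots, are independent. Let $c_t$ be the number of core entries equal to $t$ from bursts whose span contains $t$. It is Poisson with mean $\rho z_t$.

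Say that a slot $t$ in the span of a burst is \emph{open} for that burst in either of two cases: $c_t=1$ and this core entry belongs to the burst, or $c_t=0$ and the burst has an extra entry equal to $t$. This has probability at most $8\nu p_\tau(t)e^{-\rho z_t}$, independently over $t$. By stability, the burst has at most $\nu/2$ open slots in expectation.

There are at most $H$ bursts and $H^2$ lists. By Fact~\ref{fact:chernoff}, with probability at least $1-3H^2e^{-\sqrt b/6}\ge1-1/N$, every list has $P\le2\nu$ and $P+P'\ge4\nu$, and every burst has at most $\nu$ open slots. Assume that this event occurs.

We show by induction on time that each burst keeps at least $2\nu$ packets until the end of its span. Before its span begins, it loses at most one packet per slot, and so at most $b^u\le\nu$ packets. Now consider a slot $t$, and assume the claim for all earlier slots. Each burst whose span contains $t$ had at least $2\nu\ge P$ packets when its current window began. So every entry counted in $c_t$ was taken by a packet. That packet has no earlier transmission in the window, and hence it transmits in slot $t$. Also, every entry taken by a packet is core or extra. It follows that, within its span, a burst can lose a packet only in a slot that is open for it. Its total loss is therefore at most $2\nu$, which completes the induction.

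The same argument shows that every slot with $c_t\ge2$ is a collision. Writing $c_t$ as a sum of two independent Poisson variables of equal mean gives $\Pr(c_t\ge2)\ge(1-e^{-\rho z_t/2})^2$. The excluded event accounts for at most $2H/N\le1$ such slots in expectation.
\end{proof}

\subsection{Finding a Sparse Stable Configuration}

To \defn{split} a live burst $(\tau,u,k)$, we do the following:
\begin{itemize}
\item with probability $1/2$, replace it by $(\tau,u,k-1)$;
\item with probability $\frac12b^{-2^{k-1}}$, replace it by $(\tau,u+2^{k-1},k-1)$;
\item otherwise, delete it.
\end{itemize}
The two possible new spans partition the old span. In the second case, the weight is multiplied by $b^{2^{k-1}}$, which makes the burst large enough to last until its new span begins. Counting an empty position as having weight $0$, a split preserves the expected weight.

Start with the burst $(\tau,0,L)$ at every position, so that the total weight is $H$. For $i=0,1,\dots,I$ in turn, split live bursts whose exposure at rate $\rho_i$ exceeds $1/16$, one at a time, until the configuration is stable at rate $\rho_i$. Each position is split at most $L$ times, so this random process has bounded length.

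\begin{lemma}\label{lem:potential}
In the final configuration, the expected total weight of the live bursts is at least $H/2$.
\end{lemma}
\begin{proof}
Let $\rho$ be the current rate, and define
$$F=\frac1\rho\sum_t\big(1-e^{-\rho z_t}\big),\qquad\Psi=F-\frac1{32}\sum_{\text{bursts}}m\,k .$$
Initially, $\Psi\le2H/\rho_0-LH/32$.

Consider splitting a burst of weight $m$, which changes $z$ to $z'$. By concavity, $F$ changes by at most $\sum_t(z'_t-z_t)e^{-\rho z_t}$. For $t$ in the old span, $E[z'_t-z_t]\le-m\,p_\tau(t)/2$, and for other $t$ there is no change. Since the exposure exceeds $1/16$, the expected decrease in $F$ is at least $m/32$. The expected decrease in $\sum mk$ is exactly $m$. Thus, a split does not increase $\Psi$ in expectation.

Next, consider halving the rate from $\rho$ to $\rho/2$, which happens only when $\gamma$ is finite. The configuration is stable at rate $\rho$ at this point. The increase in $F$ is
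$$\frac1\rho\sum_t\Big(2\big(1-e^{-\rho z_t/2}\big)-\big(1-e^{-\rho z_t}\big)\Big)=\frac1\rho\sum_t\big(1-e^{-\rho z_t/2}\big)^2\le4\gamma\sum_{\text{bursts}}m+\frac1\rho ,$$
by Lemma~\ref{lem:stable} and the bound on the collision rate. The total weight is a martingale, and $1/\rho\le\sqrt b\le\gamma H$. So the expected increase is at most $5\gamma H$. The $I$ halvings together contribute at most $LH/128$.

Since $F\ge0$ and $2H/\rho_0\le LH/128$, the final configuration satisfies
$$E\Big[\sum mk\Big]\ge LH-32\Big(\frac{LH}{128}+\frac{LH}{128}\Big)=\frac{LH}2 .$$
The lemma follows because $k\le L$.
\end{proof}

It remains to check that this weight is spread out in time.

\begin{proof}[Proof of Theorem~\ref{thm:windowed}]
Let $m_\tau$ be the final weight at position $\tau$. Fix a position $\tau^*$ and a possible weight $m\in\{b,b^2,\dots,H\}$. Let $A$ be the set of positions at distance less than $bm$ from $\tau^*$, so that $|A|\le2m$. Let $V$ be the sum of $m_\tau$ over those $\tau\in A$ with $m_\tau\le m$.

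A split changes only one weight and preserves its expectation. So the product of $1+(\text{weight})/m$ over the positions in $A$ is a martingale. Using $2^x\le1+x$ for $0\le x\le1$, we get
$$E\big[2^{V/m}\big]\le E\Big[\prod_{\tau\in A}\Big(1+\frac{m_\tau}m\Big)\Big]=\Big(1+\frac bm\Big)^{|A|}\le e^{2b}.$$
Hence, $\Pr(V>4bm)\le(e^2/16)^b\le2^{-b}$. With probability at least $1-H^22^{-b}$, we therefore have $V\le4bm$ for all $\tau^*$ and $m$.

Let $U$ be the union of the intervals $[\tau,\tau+bm_\tau)$ over the final live bursts. Repeatedly select a heaviest remaining live burst, say of weight $m$, and discard it along with all remaining live bursts at distance less than $bm$ from it. The selected bursts have disjoint intervals. On the event above, each selection discards weight at most $4bm$, and so the total live weight is at most $4|U|$. The total weight never exceeds $H^2$. By Lemma~\ref{lem:potential},
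$$E[|U|]\ge H/8-H^42^{-b}\ge H/9 .$$

A live burst has $bm_\tau=b^{u+2}\le b^{u+2^k}$, so its interval ends no later than its span. By Lemma~\ref{lem:stable}, with probability at least $1-1/N$, a packet is present in every slot of $U$. Averaged over the process, the final instance thus has $E[\W]\ge H/10$, and its expected number of packets is at most $4\rho_IH$. So some nonempty instance with $n\le N$ packets has
$$E[\W]\ge\frac n{41\rho_I}\ge\frac{n\,L\,2^I}{41\cdot512}.$$
Since $L=\Theta(\lambda)$ and $I>L/(640\gamma)-1$, this completes the proof.
\end{proof}

\section{Upper Bounding Collisions and CW Slots}\label{sec:upper}

Our algorithm builds on that of Cai et al.~\cite{Cai}. There, a packet transmits with probability inversely proportional to its age, multiplied by a factor read from the global clock. The new ingredient is the arrangement of these factors. They increase through a frame, much as in the backon phase of sawtooth backoff, and they follow a power law. As a result, the slots in which contention is too high are paid for by successes earlier in the same frame.

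Let $\lambda=\lg\lg N$, and fix a parameter $\beta$ with $1/\lg N\le\beta\le\lambda$. Define
$$j_0=\lceil\beta\rceil+1,\qquad j_1=\big\lceil j_0(\lg N)^{5/\beta}\big\rceil,\qquad j_2=\big\lceil2^{1/\beta}(j_1+1)\big\rceil,\qquad\theta_j=(\lg N)^2\Big(\frac{j_0}j\Big)^{1+\beta}.$$

\begin{tcolorbox}[colback=white]
\textbf{\textsc{Ramp-Backoff}}\smallskip

The global clock divides time into frames. In each frame, the slots are labeled $j_2,j_2-1,\dots,j_0$, in this order.\smallskip

A new packet waits for the next frame to begin. In its $a$-th frame, for $a=1,2,\dots$, it transmits in the slot labeled $j$ with probability
$$\min\Big\{\frac12,\ \frac{\theta_j}{\min\{a,N\}}\Big\},$$
independently of all other slots, until it succeeds.
\end{tcolorbox}

We record three properties of these values. Since $1+\beta\le j_0$,
\begin{equation}\label{eq:ratio}
\theta_j/\theta_{j+1}=(1+1/j)^{1+\beta}\le e\qquad\text{for }j\ge j_0 .
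\end{equation}
For $j_0\le i\le j_1$, comparison with an integral and the choice of $j_2$ give
\begin{equation}\label{eq:ramp}
\sum_{j=i+1}^{j_2}\frac{\theta_j}{\theta_i}\ge\frac{i^{1+\beta}}\beta\Big((i+1)^{-\beta}-(j_2+1)^{-\beta}\Big)\ge\frac i{2e\beta}.
\end{equation}
Finally, let $\kappa=3/(\lg N)^2$. Since $j_0$ and $j_0/\beta$ are both at most $3\lg N$,
\begin{equation}\label{eq:early}
\max_{j>j_1}j\theta_j\le\frac{j_0}{(\lg N)^3}\le\kappa,\qquad\sum_{j>j_1}\theta_j\le\frac{j_0}{\beta(\lg N)^3}\le\kappa .
\end{equation}

We analyze an arbitrary finite number of initial frames, so that all expectations are finite. Our bounds do not depend on this number, and they extend to the whole execution by monotone convergence.

A frame is \defn{busy} if some packet takes part in it, and $R$ denotes the number of busy frames. The \defn{load} $G$ of a frame is the sum of $1/\min\{a,N\}$ over the packets that take part. Let $x_j$ be the contention of the slot labeled $j$, given the history before that slot; note that $x_j\le\theta_jG$. Since $n\le N$,
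\begin{equation}\label{eq:load}
\sum_{\text{frames}}G\le n(1+\ln N)+R .
\end{equation}

The first lemma adapts the analysis of light and heavy blocks in~\cite{Cai}.

\begin{lemma}\label{lem:frames}
$E[R]=O(n)$.
\end{lemma}
\begin{proof}
At most $n$ frames contain a success. Every other busy frame is of one of three kinds.

\medskip\noindent\textbf{(1) The first slot has contention at least $1/2$.} By~\eqref{eq:early}, such a frame has $2\kappa G\ge1$. By~\eqref{eq:load}, there are at most $n+R/4$ of them.

\medskip\noindent\textbf{(2) The contention starts below $1/2$ and later reaches it.} By~\eqref{eq:ratio}, some slot of the frame has contention in $[1/2,e/2]$. By Fact~\ref{fact:contention}, any slot with contention in this range is a success with conditional probability at least $1/5$. There are at most $n$ successes, so the expected number of such slots is at most $5n$.

\medskip\noindent\textbf{(3) The last slot has contention below $1/2$.} Consider any last slot of a frame with contention below $1/2$. A packet $p$ taking part in this slot transmits with probability $(\lg N)^2/\min\{a,N\}$. So it succeeds with probability at least $q=(\lg N)^2/(2\min\{a,N\})$. Let $Z_p$ be the sum of $q$ over all such slots in which $p$ takes part. The exponential of the running sum, set to zero once $p$ succeeds, is a supermartingale. It follows that $\Pr(Z_p>z+1)\le e^{-z}$ for all $z\ge0$.

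Suppose $p$ takes part in $A_p$ frames. At most $2Z_p\min\{A_p,N\}/(\lg N)^2$ of them are of kind (3). This number is at most $A_p/4+Z'_p$, where $Z'_p=NZ_p$ if $Z_p>(\lg N)^2/8$, and $Z'_p=0$ otherwise. The tail bound gives $E[Z'_p]\le1$.

The frames in which a packet takes part form an interval, and these intervals cover the busy frames. A minimal subcover covers each frame at most twice, so its values $A_p$ sum to at most $2R$. Hence, there are at most $R/2+\sum_pZ'_p$ frames of kind (3).

\medskip In total, $E[R]\le8n+\frac34E[R]$, which gives $E[R]\le32n$.
\end{proof}

\begin{lemma}\label{lem:collisions}
$E[\C]\le c_1\beta n$ for an absolute constant $c_1$.
\end{lemma}
\begin{proof}
For a frame, let $\Sigma$ be the sum of $x_j$ over its slots with $x_j<1$. By Fact~\ref{fact:contention}, each such slot is a success with conditional probability at least $x_j/4$. Therefore, $E[\sum_{\text{frames}}\Sigma]\le4n$. Let $A=2e\beta\Sigma$. We claim that, in every frame,
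\begin{equation}\label{eq:frame}
\sum_j\min\{1,x_j\}^2\le2A+2\kappa G .
\end{equation}

By~\eqref{eq:early}, the slots with labels above $j_1$ contribute at most $\kappa G$. For the remaining slots, let $j^*$ be the largest label with $x_{j^*}\ge1$, or $0$ if there is none. If $j^*>j_1$, then they contribute at most $j^*\le j^*x_{j^*}\le j^*\theta_{j^*}G\le\kappa G$, and the claim holds.

Suppose instead that $j^*\le j_1$, and take any $i$ with $\max\{j^*,j_0\}\le i\le j_1$. A slot with label $j>i$ comes earlier in the frame, and it has $x_j<1$. Every packet taking part in slot $i$ also took part in slot $j$, so $x_j\ge x_i\theta_j/\theta_i$. By~\eqref{eq:ramp}, we get $\Sigma\ge x_i\,i/(2e\beta)$; that is, $x_i\le A/i$. If $j^*>0$, then taking $i=j^*$ shows that $j^*\le A$. Thus, $\min\{1,x_i\}\le\min\{1,A/i\}$ for every label $i\le j_1$. These slots contribute at most
$$\int_0^\infty\min\{1,A/z\}^2\,dz=2A ,$$
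which proves~\eqref{eq:frame}.

We now sum over frames. By Fact~\ref{fact:contention}, \eqref{eq:load}, and Lemma~\ref{lem:frames},
$$E[\C]\le16e\beta n+2\kappa\big(n(1+\ln N)+E[R]\big)=16e\beta n+O(n/\lg N).$$
This is $O(\beta n)$, since $\beta\ge1/\lg N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run \textsc{Ramp-Backoff} with $\beta=\min\{\gamma/c_1,\lambda\}$, which is at least $1/\lg N$. Lemma~\ref{lem:collisions} gives $E[\C]\le\gamma n$. Every CW slot lies in a busy frame or in a frame containing an arrival, so $\W\le j_2(R+n)$. Since $j_2=O(\lambda\,2^{6\lambda/\beta})$, Lemma~\ref{lem:frames} gives the bound on $E[\W]$. Every probability above was conditioned on the history, so the argument allows adaptive arrivals.
\end{proof}

\begin{tcolorbox}[colback=white]
\textbf{Result 2.} \emph{For windowed algorithms with a global clock and a bound $N\ge n$, a constant number of expected collisions per packet is achievable under arbitrary arrivals. The optimal worst-case cost of achieving it is $(\log N)^{\Theta(1)}$ expected CW slots per packet.}
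\end{tcolorbox}

\section{Discussion}\label{sec:discussion}

\subsection{Execution Time}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Let $\lambda=\lg\lg N$. For the upper bound, apply Theorem~\ref{thm:upper} with $\gamma=2c'\lambda/\lg(2D)$. This gives
$$E[\T]/n\le c'\lambda\sqrt{2D}+D\gamma=O\big(D\lambda/\lg(2D)\big).$$
For the lower bound, let $c$ be the constant of Theorem~\ref{thm:windowed}, and set $\gamma=c\lambda/\lg(2D)$. If some instance has $E[\C]>\gamma n$, then it has $E[\T]/n>cD\lambda/\lg(2D)$. Otherwise, Theorem~\ref{thm:windowed} gives an instance with $E[\T]/n\ge2cD\lambda$. By the restriction on $D$, both values of $\gamma$ are at least $(\lg N)^{-1/3}$.
\end{proof}

Anderton et al.~\cite{ACY} suggest that $D$ grows at least logarithmically with the size of the network, because packets must carry addresses. For $D=\Theta(\log N)$, the optimal execution time in Corollary~\ref{cor:time} is $\Theta(nD)$. This matches the time that BEB and sawtooth backoff take on a single batch.

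\subsection{Scope of the Results}

\noindent\textbf{What if packets know more about $n$?} Our lower bounds choose $n$ after seeing the algorithm, and this is necessary. If $n$ is known to within a constant factor, linear latency is possible even with local clocks~\cite{DS}. Our algorithm needs $N$, but a very loose bound suffices: replacing $N$ by $2^{(\lg N)^{10}}$ multiplies $\lg\lg N$ by only $10$.

\medskip\noindent\textbf{What if packets listen to the channel?} Then our lower bounds do not apply, and constant throughput is achievable~\cite{BFGY,CJP,BKKP}. They also do not cover a source of shared random bits that is hidden from the adversary.

\medskip\noindent\textbf{Do these bounds predict performance at small scale?} We make no such claim. Our results are asymptotic, we have not optimized the constants, and we have not simulated \textsc{Ramp-Backoff}.

\section{Related Work}\label{sec:related}

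\noindent\textbf{The Cost of Collisions.} The cost model and our motivating questions come from Anderton et al.~\cite{ACY}, who count the collisions of specific algorithms on a batch. Biswas, Chakraborty, and Young~\cite{BCY} clear a batch at cost $\tilde O(n\sqrt D)$ when every packet can distinguish empty, successful, and collision slots. Biswas and Young study collision costs in the wakeup problem, where only one success is required, for both batched~\cite{BY1} and arbitrary~\cite{BY2} arrivals. We know of no earlier tradeoff between collisions and slots for delivering all packets under arbitrary arrivals with acknowledgements alone.

\medskip\noindent\textbf{Arbitrary Arrivals.} Bender et al.~\cite{BFHKL} analyze backoff under adversarial arrivals. For local clocks, De Marco and Stachowiak~\cite{DS} prove a latency lower bound of $\Omega(n\log n/(\log\log n)^2)$. Cai et al.~\cite{Cai} give tight bounds for memoryless algorithms in that model. The idea of sustaining a jam with packets that are themselves stuck is central to both works. Their arguments use the fact that, without a global clock, a packet's behavior depends only on its age.

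The closest work is the global-clock algorithm of~\cite{Cai}. Given $N$, it has latency $O(n\log\log N)$, which corresponds to the end of our tradeoff where collisions are unrestricted. The lower bounds of that paper concern local clocks. Theorem~\ref{thm:general} allows both a global clock and arbitrary correlations within a schedule.

\medskip\noindent\textbf{Stochastic Arrivals.} With a global clock, Goldberg et al.~\cite{GMPS} obtain constant throughput under Poisson arrivals of rate below $1/e$. Theorem~\ref{thm:general} shows that no such guarantee holds for arbitrary arrivals. Without a global clock, Goldberg and Lapinskas~\cite{GLap} prove that all backoff protocols are unstable under Poisson arrivals.

\medskip\noindent\textbf{Techniques.} The choice of scales in Lemma~\ref{lem:range} is an increment argument of the kind used to prove regularity lemmas. The split in Section~\ref{sec:windowed} resembles the ``Russian roulette'' method of Monte Carlo simulation. Poissonization, used in Lemma~\ref{lem:stable}, is standard for balls-into-bins problems.

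\section{Concluding Remarks and Open Questions}

We have shown that a global clock does not give acknowledgement-based algorithms linear latency when $n$ is unknown and arrivals are arbitrary. For windowed algorithms, we have determined the tradeoff between collisions and CW slots, up to the constants in Theorems~\ref{thm:windowed} and~\ref{thm:upper}.

For general algorithms, a gap remains. With collisions unrestricted, the optimal number of CW slots per packet lies between $\Omega(\log\log\log N)$ and $O(\log\log N)$. By Theorem~\ref{thm:windowed}, an algorithm that improves the upper bound cannot be windowed. Does such an algorithm exist? How does the tradeoff change when no bound $N$ is given? Finally, can shared randomness that is hidden from the adversary restore linear latency?

\end{document}
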